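# Sharp Rates for Merit Function Descent in Monotone Variational Inequalities with a Uniformly Convex Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Patriksson's descent algorithm for variational inequalities with a convex term. We replace the three sets of hypotheses in his convergence theorem by one weaker condition of strict convexity and monotonicity. Under it we prove convergence, with explicit iteration bounds, for locally Lipschitz data on possibly unbounded sets, provided that the problem and its subproblems are solvable. For a monotone mapping and a term that is uniformly convex of degree $p>2$, we determine the worst-case number of iterations needed to reduce the merit function to $\varepsilon$. With exact line searches it has order $\varepsilon^{-(p-2)}$. If the mapping has a Lipschitz continuous Jacobian, an inexact Goldstein search along the same directions is polynomially faster: the order is $\varepsilon^{-2(p-2)/p}$ for $p<4$, $\varepsilon^{-1}\log^2(1/\varepsilon)$ for $p=4$, and $\varepsilon^{-(p-2)/2}$ for $p>4$. All these orders are attained with linear mappings.

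**Key Words.** Variational Inequality Problems, Merit Functions, Descent Algorithms, Uniform Convexity, Line Search, Worst-Case Complexity

**Mathematics Subject Classification 2020.** Primary: 49J40, 65K15; Secondary: 90C33, 90C60

## 1 Introduction

Consider a closed convex set $X\subseteq\Re^n$, a mapping $F:X\to\Re^n$, and a lower semicontinuous (l.s.c.) convex function $u:\Re^n\to\Re\cup\{+\infty\}$. We seek $x^*\in X\cap\operatorname{dom}u$ with
$$F(x^*)^T(x-x^*)+u(x)-u(x^*)\ge0,\qquad\forall x\in X, \tag{1.1}$$
and write $\Omega$ for the set of such points.

Choose a function $\varphi$ that is convex and $C^1$ on $X$. With $\delta_X$ the indicator function of $X$, put
$$h=u+\varphi+\delta_X,\qquad G=F-\nabla\varphi .$$
Building on [Auc89, Fuk92, LaP94], Patriksson [Pat97] introduced the merit function
$$\psi(x)=\sup_y\,\{h(x)-h(y)+G(x)^T(x-y)\},\qquad x\in X, \tag{1.2}$$
which is nonnegative and vanishes exactly on $\Omega$. If $y(x)$ solves the subproblem (1.2), his algorithm is
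$$x^{t+1}=x^t+\ell_td^t,\qquad d^t=y(x^t)-x^t, \tag{1.3}$$
where $\ell_t$ minimizes $\psi(x^t+\ell d^t)$ over $[0,1]$. His main result [Pat97, Thm. 3.3] gives convergence, without a rate, when $\Omega\neq\emptyset$, $u$ is finite, $F\in C^1$, $\varphi\in C^2$, and one of the following holds.

1. $X$ is bounded, $u$ is strictly convex, $F$ is monotone, and $\varphi$ is quadratic.
2. $X$ is bounded, $u$ or $\varphi$ is strictly convex, and $G$ is monotone.
3. $F$ is monotone, $\varphi$ is strongly convex, and $M_{\nabla\varphi}-m_\varphi<m_F+\frac12m_u$. In addition, $X$ is bounded or $M_{\nabla\varphi}<m_F$.

Here $m_F,m_u,m_\varphi\ge0$ are moduli of strong monotonicity or convexity, and $M_{\nabla\varphi}$ is a Lipschitz constant.

Other descent methods are known to converge for monotone problems without strict convexity [ZhM93, PPP08], including locally Lipschitz problems on bounded sets [PPP09]. Linear rates are available under strong monotonicity; see [Als26] and its references. For $\varphi\equiv0$, (1.3) is a generalized Frank–Wolfe method. Rates for such methods have been obtained on strongly convex sets [GJL17, Hou26], with a smoothed subproblem [ChM24], and on polytopes under a coercivity condition [Har26]. We know of no sharp rates for (1.3) when $h$ is uniformly, but not strongly, convex.

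We first prove convergence and iteration bounds under one assumption that contains cases 1–3. It allows unbounded $X$, extended-valued $u$ and nondifferentiable $G$. When $G$ is monotone and $h$ is uniformly convex of degree $p$, the worst-case number of iterations needed to reach $\psi(x^t)\le\varepsilon$ has exactly the following order.

| Step length rule | $2<p<4$ | $p=4$ | $p>4$ |
|---|---|---|---|
| Exact ($G$ Lipschitz) | $\varepsilon^{-(p-2)}$ | $\varepsilon^{-2}$ | $\varepsilon^{-(p-2)}$ |
| Goldstein ($G$ and $\nabla G$ Lipschitz) | $\varepsilon^{-2(p-2)/p}$ | $\varepsilon^{-1}\log^2(1/\varepsilon)$ | $\varepsilon^{-(p-2)/2}$ |

For $p>4$, the inexact search thus needs only the square root of the number of iterations of the exact one. No bound on the decrease in a single iteration can show this, since from any given point the exact search does at least as well. Our proof shows instead that short Goldstein steps cannot occur too often. The lower bounds concern the iteration (1.3), not arbitrary methods, and the problems attaining them depend on $\varepsilon$.

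Section 2 derives the properties of $\psi$ that we need. Section 3 proves convergence and the upper bounds, and Section 4 the lower bounds.

## 2 Properties of the merit function

Norms are Euclidean. The following assumption is in force in Sections 2 and 3.

**Assumption 2.1** (A unified assumption).

(a) $G$ is Lipschitz continuous on bounded subsets of $X$.

(b) For some symmetric positive semidefinite matrix $Q$, with $q(x)=\frac12x^TQx$, the function $h-q$ is strictly convex on $\operatorname{dom}h$ and $x\mapsto G(x)+Qx$ is monotone on $X$.

(c) $\Omega\ne\emptyset$, and $h+G(x)^T(\cdot)$ has a minimizer $y(x)$ for each $x\in X$.

**Proposition 2.2** (Relation to the earlier hypotheses). *The hypotheses of [Pat97, Thm. 3.3] imply Assumption 2.1. In case 1, $X$ need not be bounded if $\varphi$ is strictly convex. In case 3, the additional condition can be dropped and $\frac12m_u$ can be replaced by $m_u$.*

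**Proof.** Part (a) holds since $G\in C^1$. For (b), choose $q$ in case 1 so that $\varphi-q$ is affine on $X$, and take $Q=0$ in case 2. In case 3 take $Q=\max\{0,M_{\nabla\varphi}-m_F\}I$. Then $G+Q$ is monotone, and $h-q$ is strongly convex if $M_{\nabla\varphi}-m_\varphi<m_F+m_u$. The minimizer in (c) exists whenever $X$ is bounded or $h$ is strongly convex. □

For $x,x'\in X$ and $w\in\Re^n$, define
$$R(x,w)=h(w)-h(y(x))+G(x)^T(w-y(x))-q(w-y(x)),$$
$$\theta(x)=R(x,x)=\psi(x)-q(y(x)-x),$$
$$E(x,x')=-[G(x')-G(x)]^T[y(x')-y(x)].$$
Note that $\theta=\psi$ when $Q=0$.

**Proposition 2.3** (Properties of the subproblem).

*(a) The mapping $y$ is single-valued and continuous on $X$, and its set of fixed points is $\Omega$. The function $\psi$ is continuous on each line segment in $\operatorname{dom}h$.*

*(b) $R(x,\cdot)$ is l.s.c. and convex, vanishes at $y(x)$, and is positive elsewhere. Moreover,*
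$$E(x,x')\ge R(x,y(x')). \tag{2.1}$$

*(c) For each compact $K\subseteq X$ there is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, with*
$$R(x,w)\ge\omega(\|w-y(x)\|),\qquad x\in K,\ w\in\Re^n. \tag{2.2}$$

**Proof.** (a) The conjugate $h^\circ$ of a proper, l.s.c., strictly convex function has subgradients only in the interior of its domain, and is $C^1$ there [Roc70, Thms. 25.5, 26.1, 26.3]. Hence $y(x)=\nabla h^\circ(-G(x))$ and $h^\circ(-G(x))$ are continuous on $X$. We have
$$\psi(x)=h(x)+h^\circ(-G(x))+G(x)^Tx,$$
and an l.s.c. convex function is continuous on segments in its domain.

The convex function $\varphi-\nabla\varphi(x)^T(\cdot)$ has zero gradient at $x$. So $x=y(x)$ if and only if $x$ minimizes $u+F(x)^T(\cdot)$ over $X$, which is (1.1); cf. [Pat97, Prop. 2.7].

(b) $R(x,\cdot)$ differs from $h-q$ by an affine function, so it is l.s.c. and strictly convex. Optimality of $y(x)$ gives $R(x,w)\ge-q(w-y(x))$. Thus all directional derivatives at $y(x)$ are nonnegative, and $y(x)$ is the unique minimizer. Inequality (2.1) follows from the identity
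$$E(x,x')=R(x,y(x'))+R(x',y(x))+2q(y(x')-y(x)).$$

(c) By (a), $R(x,w)=h(w)+h^\circ(-G(x))+G(x)^Tw-q(w-y(x))$ is jointly l.s.c. For $r>0$, its infimum over the compact set $\{(x,w):x\in K,\ \|w-y(x)\|=r\}$ is therefore positive. By convexity, this infimum is nondecreasing in $r$. Let $\omega(r)$ be the smaller of it and $r$. □

The level sets of $\psi$ may be unbounded, but descent along the directions (1.3) cannot escape to infinity. The proof combines the merit function with a squared distance, as is done for continuous-time projection methods (e.g., [XLW02]).

**Proposition 2.4** (Uniqueness and boundedness). *$\Omega$ consists of one point $x^*$. If $x^0\in\operatorname{dom}h$ and (1.3) holds with $\ell_t\in[0,1]$ and $\psi(x^t)\le\psi(x^0)$ for all $t$, then $\{x^t\}$ and $\{y(x^t)\}$ are bounded.*

**Proof.** Fix $x^*\in\Omega$ and let $g=R(x^*,\cdot)$. This l.s.c. convex function has the unique minimizer $x^*$, so its level sets are compact. By the definitions,
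$$\psi(x)=g(x)+R(x,x^*)+q(y(x)-x^*)+q(x-x^*)+[G(x)-G(x^*)]^T(x-x^*).$$
The last term is at least $-2q(x-x^*)$. Hence
$$g(x)+q(y(x)-x^*)\le\psi(x)+q(x-x^*). \tag{2.3}$$
For $x\in\Omega$ this gives $g(x)\le0$, so $x=x^*$.

Let $S=\{x:g(x)\le\psi(x^0)\}$, a compact subset of $X$. If $x^t\notin S$, then (2.3) and the convexity of $q$ give $q(x^{t+1}-x^*)\le q(x^t-x^*)$. If $x^t\in S$, then $x^{t+1}$ lies in the compact set $\operatorname{conv}(S\cup y(S))$. Thus $\{q(x^t-x^*)\}$ is bounded. By (2.3), so is $\{g(x^t)\}$, and hence so is $\{x^t\}$. The last assertion follows from the continuity of $y$. □

## 3 Convergence rates of the descent algorithm

The first lemma extends a standard estimate for Frank–Wolfe steps (cf. [GJL17, Hou26]).

**Lemma 3.1** (Descent inequality). *For $x\in\operatorname{dom}h$, $d=y(x)-x$ and $\ell\in[0,1]$,*
$$\psi(x+\ell d)\le\psi(x)-\ell\,\theta(x)+E(x,x+\ell d). \tag{3.1}$$

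**Proof.** Write $x'=x+\ell d$ and $y=y(x)$. Since $y$ minimizes $h+G(x)^T(\cdot)$,
$$\psi(x')\le\big[h(x')-h(y)+G(x)^T(x'-y)\big]+[G(x')-G(x)]^T(x'-y)+E(x,x').$$
By the convexity of $h-q$, the first term is at most $(1-\ell)\psi(x)-\ell(1-\ell)q(d)$. Since $x'-y=-(1-\ell)d$ and $G+Q$ is monotone, the second is at most $2\ell(1-\ell)q(d)$. Their sum is at most $\psi(x)-\ell\theta(x)$. □

For $x\in\operatorname{dom}h\setminus\Omega$, put
$$\varrho(\ell)=\frac{\psi(x)-\psi(x+\ell d)}{\ell\,\theta(x)} .$$
Adapting [Gol65], we call $\ell\in(0,1]$ a *Goldstein step* if
$$\tfrac14\le\varrho(\ell)\le\tfrac34,\qquad\text{or}\qquad\ell=1\ \text{ and }\ \varrho(1)\ge\tfrac14 .$$
Such a step exists. Indeed, $\varrho$ is continuous on $(0,1]$, and $E(x,x+\ell d)=o(\ell)$, so (3.1) gives $\liminf_{\ell\downarrow0}\varrho(\ell)\ge1$. Also by (3.1),
$$\varrho(\ell)\le\tfrac34\quad\Longrightarrow\quad E(x,x+\ell d)\ge\tfrac14\ell\,\theta(x). \tag{3.2}$$

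From now on, $\{x^t\}$ is generated by (1.3) from some $x^0\in\operatorname{dom}h$, with exact or Goldstein steps, and stops if it reaches $x^*$. Write $y^t=y(x^t)$. By Proposition 2.4, all $x^t$ and $y^t$ lie in a compact convex set $K\subseteq X$. Let $M>0$ be a Lipschitz constant of $G$ on $K$, and let $\omega$ be any function as in Proposition 2.3(c).

**Lemma 3.2** (A lower bound on the step). *Let $x=x^t$, with $\theta(x)\ge\gamma>0$ and $\|d^t\|\le D$. If $\varrho(\ell)\le\frac34$, then $\ell\gamma/4\ge\omega(\gamma/(4MD))$.*

**Proof.** Put $x'=x+\ell d^t$, $\delta=\|y(x')-y(x)\|$ and $r=\gamma/(4MD)$. By (3.2),
$$\ell\gamma/4\le E(x,x')\le\ell MD\delta,$$
so $\delta\ge r$. Then (2.1), (2.2) and the convexity of $R(x,\cdot)$ give $E(x,x')\ge\omega(r)\delta/r$. Hence $\omega(r)\le\ell MDr=\ell\gamma/4$. □

For $\varepsilon>0$, let $N(\varepsilon)$ be the number of indices $t$ with $\varepsilon<\psi(x^t)\le2\varepsilon$. Let $D>0$ bound $\|d^t\|$ whenever $\psi(x^t)\le2\varepsilon$, and set
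$$\gamma=\varepsilon\ \text{ if }Q=0,\qquad\gamma=\min\Big\{\frac\varepsilon2,\ \omega\big(\sqrt{\varepsilon/\|Q\|}\big)\Big\}\ \text{ otherwise}.$$
Then $\theta(x^t)\ge\gamma$ whenever $\psi(x^t)>\varepsilon$. For $Q\neq0$, this follows from $\theta(x^t)=\psi(x^t)-q(d^t)$ if $q(d^t)\le\varepsilon/2$, and from $\theta(x^t)\ge\omega(\|d^t\|)$ otherwise.

**Theorem 3.3** (Global convergence and iteration bounds). *Let Assumption 2.1 hold.*

*(a) With exact or Goldstein steps, $\{x^t\}$ reaches or converges to the unique solution of (1.1), $\{\psi(x^t)\}$ decreases strictly to zero, and*
$$N(\varepsilon)\le\frac{2\varepsilon}{\min\{\gamma/4,\ \omega(\gamma/(4MD))\}} . \tag{3.3}$$

*(b) Suppose also that $G$ is $C^1$ on $K$, where $\|\nabla G\|\le M$ and $\nabla G$ has Lipschitz constant $H$. Put $T=8\varepsilon/\gamma$ and $B=D+HD^2/M$. Then, with Goldstein steps,*
$$N(\varepsilon)\le C\left[T+\frac{MT^2B^2}{\gamma}+\frac{M^2T}{\gamma}\left(\int_{\sqrt{\gamma/M}/100}^{TB}\frac{r\,dr}{\sqrt{\omega(r)}}\right)^{2}\right]. \tag{3.4}$$
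*Here $C$ is an absolute constant, and the integral is zero if its lower limit exceeds its upper limit.*

**Proof.** (a) Consider an index counted by $N(\varepsilon)$. A Goldstein step $\ell$ reduces $\psi$ by at least $\ell\gamma/4$. By Lemma 3.2, this is at least the denominator in (3.3). An exact step reduces $\psi$ by no less. This proves (3.3) and the strict decrease.

Since every $N(\varepsilon)$ is finite, $\psi(x^t)\to0$. From $\omega(\|d^t\|)\le\theta(x^t)\le\psi(x^t)$ we get $d^t\to0$. Each accumulation point of the bounded sequence $\{x^t\}$ is thus a fixed point of $y$, and equals $x^*$.

(b) The counted indices are consecutive. Renumber them $0,\dots,N-1$, where we may assume $N\geq1$. Step $t$ reduces $\psi$ by at least $\ell_t\gamma/4$, so
$$\sum_{t<N}\ell_t\le T. \tag{3.5}$$
For an interval $I=[a,b]$ with integers $0\le a<b\le N$, define
$$\lambda(I)=\sum_{a\le t<b}\ell_t,\quad\Delta(I)=y^b-y^a,\quad v(I)=\frac{G(x^b)-G(x^a)}{\lambda(I)},\quad A(I)=-v(I)^T\Delta(I).$$
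By (2.1) and (2.2),
$$\lambda(I)A(I)=E(x^a,x^b)\ge\omega(\|\Delta(I)\|)\ge0. \tag{3.6}$$
At most $T$ steps have $\ell_t=1$, and (3.2) applies to all the others. Hence
$$\sum_{t<N}A([t,t+1])\ge(N-T)\gamma/4. \tag{3.7}$$
We bound this sum from above by refining a partition of $[0,N]$ one scale at a time, in the spirit of Young's estimate for Stieltjes sums [You36].

*i) The effect of cutting an interval.* Define the size of $I=[a,b]$ by
$$s(I)=\max\{\operatorname{diam}\{y^a,\dots,y^b\},\ B\lambda(I)\}.$$
We have $v_t:=v([t,t+1])=Z_td^t$, where $Z_t$ is the mean of the Jacobian of $G$ over the segment from $x^t$ to $x^{t+1}$. The polygonal path through $x^a,\dots,x^b$ has length at most $D\lambda(I)$. So, for $a\le t,t'<b$,
$$\|v_t-v_{t'}\|\le M\big(\|y^t-y^{t'}\|+D\lambda(I)\big)+HD^2\lambda(I)\le2Ms(I).$$
For every $I'\subseteq I$, the vector $v(I')$ is a convex combination of these $v_t$. Consequently, if $m\ge1$ cuts divide $I$ into pieces $I'$, then
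$$\sum_{I'}A(I')-A(I)=\sum_{I'}[v(I)-v(I')]^T\Delta(I')\le2M(m+1)s(I)^2\le4Mm\,s(I)^2. \tag{3.8}$$

*ii) The partitions.* Let $r_j=2^{1-j}TB$. We construct nested partitions $P_j$ of $[0,N]$ in which every interval is a single step or has size at most $r_j$. Since $s([0,N])\le\max\{(T+2)D,TB\}\le r_0$, we take $P_0=\{[0,N]\}$.

To obtain $P_j$, scan each interval of $P_{j-1}$ that is not a single step, starting at its left end $a$. Let $b$ be the first index in it with
$$\|y^b-y^a\|>r_j/2\qquad\text{or}\qquad B\lambda([a,b])>r_j .$$
If there is none, the remaining piece has size at most $r_j$, and we keep it. Otherwise, cut at $b-1$ and $b$, discard pieces of length zero, and continue with $b$ in place of $a$.

The piece $[a,b-1]$ has size at most $r_j$, and $[b-1,b]$ is a single step. At least one of the two satisfies
$$\|\Delta(I')\|>r_j/4\qquad\text{or}\qquad B\lambda(I')>r_j/2,$$
and we mark one that does. If $n_j$ pieces are marked in forming $P_j$, then at most $2n_j$ cuts are made.

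*iii) Counting the cuts.* Put $A_j=\sum_{I\in P_j}A(I)$. By (3.8),
$$A_j\le A_{j-1}+32Mr_j^2n_j .$$
By (3.5), at most $2TB/r_j=2^j$ marked pieces satisfy $B\lambda(I')>r_j/2$. Each of the others satisfies $\lambda(I')A(I')\ge\omega(r_j/4)$, by (3.6). The Cauchy–Schwarz inequality gives $\sum_{I\in P_j}\sqrt{\lambda(I)A(I)}\le\sqrt{TA_j}$. Therefore
$$n_j\le2^j+\sqrt{TA_j/\omega(r_j/4)} .$$

Let $J\ge0$ be the least integer with $32Mr_J^2\le\gamma$, and let $\bar A=\max_{j\le J}A_j$. Since $A_0\le MDr_0\le Mr_0^2$, summation over $j$ yields
$$\bar A\le33Mr_0^2+\Sigma\sqrt{\bar A},\qquad\Sigma=32M\sqrt T\sum_{j=1}^J\frac{r_j^2}{\sqrt{\omega(r_j/4)}} .$$
Hence $\bar A\le66Mr_0^2+\Sigma^2$.

*iv) Conclusion.* Cut $P_J$ into single steps. By (3.7) and (3.8),
$$(N-T)\gamma/4\le A_J+4MNr_J^2\le\bar A+N\gamma/8,$$
so $N\le2T+8\bar A/\gamma$. Finally, as $\omega$ is nondecreasing,
$$\frac{r_j^2}{\sqrt{\omega(r_j/4)}}\le\frac{128}{3}\int_{r_j/8}^{r_j/4}\frac{r\,dr}{\sqrt{\omega(r)}} .$$
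For $1\le j\le J$ these ranges do not overlap. They lie in $[\sqrt{\gamma/M}/100,\ TB]$, because $128Mr_j^2>\gamma$. This proves (3.4). □

For $\sigma>0$ and $p\ge2$, we call $h$ *$(\sigma,p)$-convex*, or uniformly convex of degree $p$, if
$$h(w)\ge h(y)+\xi^T(w-y)+\sigma\|w-y\|^p\qquad\text{for all }w,\ y\text{ and }\xi\in\partial h(y).$$
Define
$$\kappa=M\sigma^{-2/p}\varepsilon^{-(p-2)/p},\qquad\Phi_p(\kappa)=\begin{cases}\kappa^2,&2\le p<4,\\ \kappa^2\log^2(2+\kappa),&p=4,\\ \kappa^{p/2},&p>4.\end{cases}$$

**Corollary 3.4** (Rates under uniform convexity). *Let Assumption 2.1 hold with $Q=0$, and let $h$ be $(\sigma,p)$-convex.*

*(a) With exact or Goldstein steps, $N(\varepsilon)\le8+4^{p+1}\kappa^p$.*

*(b) With Goldstein steps, under the hypotheses of Theorem 3.3(b), $N(\varepsilon)\le C_p(1+\Phi_p(\kappa))$ whenever $H(2\varepsilon/\sigma)^{1/p}\le M$. The constant $C_p$ depends only on $p$.*

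*For $p>2$, the number of iterations needed to reach $\psi(x^t)\le\varepsilon$ is therefore $O(\kappa^p)$ in case (a) and $O(\Phi_p(\kappa))$ in case (b), as $\varepsilon\to0$. Moreover, $\sigma\|x^t-x^*\|^p\le\psi(x^t)$.*

**Proof.** We may take $\omega(r)=\sigma r^p$, $\gamma=\varepsilon$ and $D=(2\varepsilon/\sigma)^{1/p}$. Then (3.3) gives (a).

In (b) we have $T=8$ and $B\le2D$. After the substitution $r=(\varepsilon/\sigma)^{1/p}\tau$, the right-hand side of (3.4) is at most a constant times
$$1+\kappa+\kappa^2\left(\int_{\kappa^{-1/2}/100}^{32}\tau^{1-p/2}\,d\tau\right)^2 .$$
This gives (b).

The total number of iterations is $\sum_{i\ge0}N(2^i\varepsilon)$, which has $O(\log(1/\varepsilon))$ nonzero terms. For $p>2$, the values of $\kappa$ decrease geometrically in $i$. The nonzero terms that violate the condition on $H$ are bounded in number and, by (a), in size, independently of $\varepsilon$. The last assertion follows from (2.3). □

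**Remark 3.5** Suppose that $Q\ne0$ and that $h-q$ is strongly convex, as in case 3. We may take $\omega(r)$ proportional to $r^2$, and $\gamma$ and $D^2$ proportional to $\varepsilon$. Then (3.3) is independent of $\varepsilon$, so $\psi(x^t)$ converges linearly. □

**Remark 3.6** A Goldstein step can be found cheaply. Let $\psi(x^t)\in(\varepsilon,2\varepsilon]$, and write $x_\ell=x^t+\ell d^t$ and $\theta=\theta(x^t)$. If $\ell=1$ is rejected, bisect $[0,1]$, keeping an interval $[a,b]$ with $\varrho(b)<\frac14$ and with $a=0$ or $\varrho(a)>\frac34$. Then
$$\psi(x_b)-\psi(x_a)>\tfrac12b\theta-\tfrac34(b-a)\theta .$$
On the other hand, $h+G(x^t)^T(\cdot)$ is nonincreasing along the segment from $x^t$ to $y^t$. Using $y(x_b)$ as a trial point in the supremum defining $\psi(x_a)$, we get
$$\psi(x_b)-\psi(x_a)\le[G(x_a)-G(x^t)]^T(x_b-x_a)+[G(x_b)-G(x_a)]^T(x_b-y(x_b))\le\Lambda(b-a),$$
where $\Lambda=2M\operatorname{diam}(K\cup y(K))^2$. Lemma 3.2, applied to $b$, now gives
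$$b-a>\frac{2\,\omega(\gamma/(4MD))}{\Lambda+\psi(x^0)} .$$
In the setting of Corollary 3.4, each step therefore requires only $O(\log(1/\varepsilon))$ subproblems as $\varepsilon\to0$. □

## 4 Sharpness of the rates

In all examples below, $\varphi\equiv0$, $Q=0$, $X$ is compact, $u$ is finite, and $F$ is linear and skew-symmetric. Thus Assumption 2.1 holds, $H=0$, and $\psi(x)=u(x)+h^\circ(-F(x))$ on $X$.

We regard $\mathbb C^m$ as a real space with inner product $\langle a,b\rangle=\operatorname{Re}\sum_j\bar a_jb_j$. To avoid confusion with powers, iteration indices are now subscripts. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$.

**Example 4.1** (Arbitrary steps, $p\ge2$). Let $X$ be the unit disc in $\mathbb C$, $u(x)=\frac12|x|^2$, $F(x)=-iMx$ with $M\ge1$, and $x_0=1/M$. Then $h$ is $(2^{1-p},p)$-convex and $\psi(x_0)\le1$.

The point $y_t$ is the projection of $iMx_t$ onto $X$, so it is orthogonal to $x_t$. Every step length thus gives $|x_{t+1}|^{-2}\le|x_t|^{-2}+|y_t|^{-2}$. The numbers $m_t=|y_t|^{-2}=\max\{1,(M|x_t|)^{-2}\}$ therefore satisfy $m_0=1$ and $m_{t+1}\le(1+M^{-2})m_t$. For $t\le M^2$ we obtain
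$$\psi(x_t)\ge\tfrac12|y_t-x_t|^2\ge\frac1{2e}>\frac18 .\qquad\square$$

In the other examples we prescribe the iterates and then interpolate $u$, as in performance estimation [THG17]. Related devices are the rounded polygons of [BoP22] and the cycles on roots of unity of [GTD23].

For $r\ge0$, let $f_r$ be the function with $f_r(0)=0$ and $\nabla f_r(w)=p\max\{\|w\|,r\}^{p-2}w$. In particular, $f_0=\|\cdot\|^p$.

**Lemma 4.2** (Interpolation). *Let $p>2$ and $\mu>0$, and let finitely many triples $(y_t,z_t,h_t)$ satisfy*
$$h_s-h_t-\langle z_t,y_s-y_t\rangle\ge\mu\|y_s-y_t\|^p\qquad\text{for all }s,t. \tag{4.1}$$
*Let $u_0=\mu f_r+\mathrm{const}$ satisfy $u_0(y_t)\le h_t$ for all $t$, and put*
$$u(w)=\max\Big\{u_0(w),\ \max_t\big[h_t+\langle z_t,w-y_t\rangle+\mu\|w-y_t\|^p\big]\Big\}.$$
*Then $u(y_t)=h_t$ and $z_t\in\partial u(y_t)$ for all $t$, and $u+\delta_X$ is $(2^{1-p}\mu,p)$-convex for every nonempty closed convex $X$.*

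**Proof.** Write $\nabla f_r(w)=aw$ and $\nabla f_r(w')=a'w'$. Then
$$\langle aw-a'w',w-w'\rangle=\tfrac{a+a'}2\|w-w'\|^2+\tfrac{a-a'}2\big(\|w\|^2-\|w'\|^2\big)\ge p2^{1-p}\|w-w'\|^p .$$
Integration along a segment shows that $f_r$ is $(2^{1-p},p)$-convex. So every function in the maximum is $(2^{1-p}\mu,p)$-convex. A subgradient of $u+\delta_X$ is a convex combination of gradients of active functions, plus a normal to $X$. Hence the inequality passes to $u+\delta_X$. By the hypotheses, the function with index $t$ is active at $y_t$, where its value is $h_t$ and its gradient is $z_t$. □

**Example 4.3** (Exact steps, $p>2$). Let $\alpha=2\pi/P$ for a large integer $P$, and set
$$\eta=\alpha^{p-2},\qquad\nu=\alpha^p,\qquad\tau=(1-\eta)\tan\frac\alpha2,\qquad\rho=\cos\alpha+\frac{\tau\sin\alpha}{1+\nu},$$
$$\ell=1-\rho\cos\alpha+\tau\rho\sin\alpha,\qquad M=\frac{\rho\sin\alpha}{\ell}.$$
Then $1-\rho=(1-\cos\alpha)(\eta+\nu)/(1+\nu)\in(0,\alpha^p]$. As $P\to\infty$, we have $\ell/\alpha^2\to1$ and $M\alpha\to1$. For $0\le t\le N=\lfloor\alpha^{-p}/2\rfloor$ we have $\rho^t\in[\frac12,1]$.

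On $\mathbb C$, let $F(x)=-iMx$, and for these $t$ put
$$z_t=\rho^te^{it\alpha},\qquad x_t=\frac{z_t}{iM},\qquad y_t=(1-i\tau)z_t,\qquad h_t=\tfrac12\rho^{2t}.$$
Then $z_t=-F(x_t)$. Since $1-\ell+i\ell M(1-i\tau)=\rho e^{i\alpha}$, we also have $x_{t+1}=(1-\ell)x_t+\ell y_t$.

We first verify (4.1). Let $\beta\in(-\pi,\pi]$ equal $(s-t)\alpha$ modulo $2\pi$; it is a multiple of $\alpha$. The left-hand side of (4.1) is
$$\tfrac12(\rho^s-\rho^t)^2+\rho^{s+t}(1-\cos\beta-\tau\sin\beta).$$
If $\beta\le0$, then $\tau\sin\beta\le0$. If $\beta\ge2\alpha$, then $\tau\sin\beta=\tau\cot(\beta/2)(1-\cos\beta)\le\frac12(1-\cos\beta)$. If $\beta=\alpha$, then $1-\cos\beta-\tau\sin\beta=\eta(1-\cos\alpha)$. In all cases,
$$1-\cos\beta-\tau\sin\beta\ge\big[\tfrac12(1-\cos\beta)\big]^{p/2}.$$
As $|y_s-y_t|^2\le2(\rho^s-\rho^t)^2+4(1-\cos\beta)$, (4.1) holds with some $\mu>0$ depending only on $p$. We take $\mu\le2^{-p-4}/p$.

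Define $r$ by $\mu p\,r^{p-2}=\nu M^2$, and let $u_0=\mu f_r$. Since $(rM)^{p-2}\to1/(\mu p)>1$, we have $1/M<r<1$ for large $P$. Also $u_0(y_t)\le\mu\frac p22^{p/2}\le\frac18\le h_t$. Take $u$ from Lemma 4.2, and let $X$ be a disc containing all $x_t$ and $y_t$ in its interior. Then $y(x_t)=\nabla h^\circ(z_t)=y_t$.

At any $x_s$, the function with index $t$ in the definition of $u$ is at most $-h_t+1/M+2^p\mu$, which is negative for large $P$. So near $x_s$ we have $u(w)=u_0(w)=\frac12\nu M^2|w|^2$. The derivative of $\psi$ at $x_t$ in the direction $x_t-x_{t-1}$ is therefore
$$\langle\nu z_t+y_t,\ z_t-z_{t-1}\rangle=\rho^{2t-1}\big[(1+\nu)(\rho-\cos\alpha)-\tau\sin\alpha\big]=0 .$$
Since $\psi$ is strictly convex, $x_t$ is the unique result of the exact line search from $x_{t-1}$. Finally, $\psi(x_t)=\frac12(1+\nu)\rho^{2t}\in(\frac18,1]$ for all $t\le N$, and $N\asymp M^p$. □

**Example 4.4** (Goldstein steps, $p\ge4$). We construct a periodic orbit with a constant step $\ell$, and then add a coordinate that makes $\ell$ a Goldstein step.

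Let $J$ be a large integer and $P=2^{J+2}$. For $0\le j,k\le J$, put
$$\alpha_j=\frac{2\pi2^j}{P},\qquad b_j=\begin{cases}(j+1)4^{-j},&p=4,\\2^{-j},&p>4,\end{cases}\qquad W_k=\sum_{j\le k}b_j4^j .$$
Then $\sum_jb_j\le2$, and $W_k$ equals $(k+1)(k+2)/2$ or $2^{k+1}-1$, respectively. In both cases $W_J2^{-J}\le2W_k2^{-k}$. With an absolute constant $c_0\in(0,\frac12]$ to be fixed below, set
$$\ell=c_0W_J4^{-J},\qquad M=\begin{cases}2^{-J}/\ell,&p=4,\\2^{2J/p},&p>4.\end{cases}$$
Then $\ell\le2^{-J}\le\alpha_0$ and $1/\ell\asymp\Phi_p(M)$. On $\mathbb C^{J+1}$, let $F(x)=-iMx$ and
$$z_t=\Big(\sqrt{\ell Mb_j/\alpha_j}\;e^{it\alpha_j}\Big)_{j=0}^J,\qquad x_t=\frac{z_t}{iM},\qquad y_t=x_t+\frac{x_{t+1}-x_t}{\ell},\qquad h_t=0 .$$
These sequences have period $P$. With $S(m)=\sum_j(b_j/\alpha_j)\sin m\alpha_j$, we have
$$\langle z_t,x_{t+m}\rangle=\ell S(m),\qquad\langle z_t,y_{t+m}\rangle=S(m+1)-(1-\ell)S(m),\qquad\tfrac2\pi\le S(1)\le2 .$$
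For $s=t+m$, the left-hand side of (4.1) is thus
$$\Gamma(m)=4\sum_j\frac{b_j}{\alpha_j}\sin\frac{\alpha_j}2\,\sin\frac{m\alpha_j}2\,\sin\frac{(m+1)\alpha_j}2\;-\;\ell S(m).$$
Each term of the sum is nonnegative, because $2\pi/\alpha_j$ is an integer.

By periodicity it suffices to consider $1\le|m|\le P/2$. Let $k\le J$ be the largest index with $|m|\alpha_k\le\pi$. Then $|m|\alpha_k\ge\pi/2$. We claim that
$$\Gamma(m)\gtrsim W_k4^{-k}. \tag{4.2}$$
Suppose first that $m\ne-1$. For $j\le k$ we have $|m+1|\ge|m|/2$ and $|m+1|\alpha_j/2\le3\pi/4$. So term $j$ is at least an absolute constant times $b_jm^2\alpha_j^2\ge b_j4^{j-k}$. On the other hand,
$$\ell|S(m)|\le2\ell|m|\le4\ell2^{J-k}\le8c_0W_k4^{-k}.$$
Fixing $c_0$ small enough gives (4.2). If $m=-1$, then $k=J$ and $\Gamma(-1)=\ell S(1)$, so (4.2) holds again.

Since $\ell\le\alpha_j$, component $j$ of $y_t$ has squared modulus at most $4b_j\alpha_j/(M\ell)$. Hence $\|y_{t+m}-y_t\|^2\lesssim V_k$ and $\|y_t\|^2\lesssim V_0$, where
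$$V_k=\frac{2^{-J}}{M\ell}\sum_jb_j2^j\min\{1,4^{j-k}\}\lesssim\begin{cases}(k+1)2^{-k},&p=4,\\(J-k+1)2^{-2J/p},&p>4.\end{cases}$$
In both cases $V_k^{p/2}\lesssim W_k4^{-k}$. So there is a $\mu>0$, depending only on $p$, for which (4.1) holds and $\mu\|y_0\|^p\le\frac1{10}$.

Apply Lemma 4.2 to $0\le t<P$, with $u_0(w)=\mu(\|w\|^p-\|y_0\|^p)$. Let $X$ be a ball about the origin containing all $x_t$ and $y_t$. Then $y(x_t)=y_t$. The unitary map $\operatorname{diag}(e^{i\alpha_j})$ permutes the data and leaves $u$ invariant. Thus
$$\psi(x_t)=u(x_0)+S(1)=:a\qquad\text{for all }t.$$
From $u\ge u_0$ we get $a\ge\frac12$. By periodicity, $x_0$ is a convex combination of the $y_t$, so $u(x_0)\le0$ and $a\le2$.

Now add a coordinate $\zeta\in[0,1]$, in which $F$ is zero, and add $\frac12a\zeta^2$ to $u$. The new function $h$ is $(\sigma,p)$-convex with $\sigma$ depending only on $p$. Start from $\zeta_0=1$ and use the step $\ell$. Then $\zeta_t=(1-\ell)^t$, the merit value is $a(1+\frac12\zeta_t^2)\in[\frac12,3]$, and
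$$\varrho(\ell)=\frac{(2-\ell)\zeta_t^2}{2+\zeta_t^2}.$$
For $t\le1/(4\ell)$ we have $\zeta_t^2\in[\frac12,1]$, so $\varrho(\ell)\in[\frac14,\frac34]$. All these steps are Goldstein steps, and their number is of order $\Phi_p(M)$. □

**Theorem 4.5** (Sharpness). *For each $p\ge2$ there are $c,\kappa_0>0$ with the following property. Let $M,\sigma,\varepsilon>0$ satisfy $\kappa\ge\kappa_0$. For each statement below there are a problem (1.1) and a starting point $x^0$ for which the statement holds, with $\varphi\equiv0$, $X$ compact, $u$ finite, $h$ $(\sigma,p)$-convex, $F$ linear and skew-symmetric of norm at most $M$, and $\psi(x^0)\le24\varepsilon$.*

*(a) In dimension two, every choice of steps in $[0,1]$ gives $\psi(x^t)>\varepsilon$ for all $t\le c\kappa^2$.*

*(b) In dimension two, exact steps give $\psi(x^t)>\varepsilon$ for all $t\le c\kappa^p$.*

*(c) In dimension $O(\log\kappa)$, some sequence of Goldstein steps gives $\psi(x^t)>\varepsilon$ for all $t\le c\,\Phi_p(\kappa)$.*

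**Proof.** Example 4.1 covers (a), as well as (b) for $p=2$ and (c) for $p<4$. Examples 4.3 and 4.4 cover the other cases. In each example $\varepsilon=\frac18$, the modulus $\sigma$ depends only on $p$, and $M$ can be taken along a sequence that tends to infinity with bounded consecutive ratios.

For $a,b>0$, replace $X$, $u$ and $F$ by $bX$, $a\,u(\cdot/b)$ and $(a/b)F(\cdot/b)$. This multiplies the iterates by $b$ and the merit values by $a$, and preserves both step length rules. It changes $(M,\sigma,\varepsilon)$ into $(aM/b^2,\ a\sigma/b^p,\ a\varepsilon)$, which leaves $\kappa$ unchanged.

Take the last example in the sequence whose value of $\kappa$ does not exceed the prescribed one. The two values differ by a bounded factor. Choose $a$ and $b$ to match the prescribed $\varepsilon$ and $\sigma$. The resulting mapping has norm at most $M$. □

Both bounds in Corollary 3.4 are therefore of the best possible order. For $2\le p<4$, part (a) shows in addition that no step length rule in (1.3) has a better worst-case order than the Goldstein rule.
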